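\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp last-iterate rates of mirror frameworks\\ without relative strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear rates for mirror methods on variational inequalities are proved under a strong monotonicity condition that is measured by the Bregman distance. We determine what remains when it is measured by the norm. Let the operator be $L$-Lipschitz and $\mu$-strongly monotone at the solution, let $\kappa=\mu/L<1$, and let the mirror function be $1$-strongly convex. Consider mirror prox and the Bregman extragradient method with a constant step below $1/L$, and the operator and Bregman extrapolation methods with unit extrapolation weight and a constant step below $1/(2L)$. For the Euclidean norm, the worst-case ratio of the squared error at iteration $t$ to the initial Bregman distance has exact order $t^{-\kappa}$. For mirror prox and operator extrapolation, this order is attained on one strongly monotone linear problem in $\RR^4$, with a smooth mirror map depending on $t$. Over all norms, the exact exponent is $\kappa/(2-\kappa)$. Thus the last iterate has a rate that is uniform over mirror functions, and the condition number appears in its exponent.
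\end{abstract}

\section{Introduction}

The extragradient (EG) method \cite{Kor} for variational inequalities (VIs) has several non-Euclidean descendants. They include mirror prox \cite{Nem}, dual extrapolation \cite{Nes}, operator extrapolation \cite{KLL}, and the Bregman EG and extrapolation (EP) methods \cite{Zha}. Zhang and Dai \cite{ZD} arranged these five methods into two frameworks, mirror EG and mirror EP. The members of a framework differ in which subgradients of a mirror function $\omega$ they use.

The linear rates available for general $\omega$ rest on relative forms of strong monotonicity \cite{CST,KLL,ZD}. In particular, Theorem 4 of \cite{ZD} assumes that the solution $\hat u$ and the operator $F$ satisfy
\begin{equation}\label{rel}
\ip{F(u)}{u-\hat u}\ge 2\mu\sup_{u^*\in\partial\omega(u)}D_\omega^{u^*}(\hat u,u)
\end{equation}
at every feasible $u$. A Bregman distance can be arbitrarily larger than the squared norm. Hence ordinary strong monotonicity does not imply \eqref{rel} with a modulus independent of $\omega$. It does give an $O(1/t)$ bound on the squared error of the averaged iterate, but that argument gives no rate for the last iterate.

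Last-iterate convergence without a rate was proved in \cite{Mer}. The work closest to ours is that of Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM}. Under local strong monotonicity in norm, they obtain linear or polynomial rates according to the Legendre exponent of $\omega$ at $\hat u$. These rates require an upper bound on the Bregman distance by a power of the norm, so they are not uniform in $\omega$. On the negative side, Cai et al.\ \cite{Cai} showed that a class of optimistic regularized-leader methods has no game-independent last-iterate rate in matrix games; see also \cite{Laz}. The operators there are not strongly monotone.

This leaves the following question: how much of the linear rate survives when the Bregman distance in \eqref{rel} is replaced by the squared norm? Let $\omega$ be $1$-strongly convex, and let $F$ be $L$-Lipschitz and $\mu$-strongly monotone at $\hat u$. Write $\kappa=\mu/L\in(0,1)$, and let $D_0$ be the initial Bregman distance. For constant steps we prove the following.
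\begin{itemize}
\item In the step ranges stated in the abstract, mirror prox, Bregman EG and all mirror EP methods with unit extrapolation weight satisfy $\|u_t-\hat u\|^2=O(t^{-\theta})D_0$. Here $\theta=\kappa$ for the Euclidean norm and $\theta=\kappa/(2-\kappa)$ for any norm. The other mirror EG methods, including dual extrapolation, satisfy the bound with $\theta=\kappa/5$ for steps at most $1/(2L)$. The constants do not depend on $\omega$, the feasible set or the dimension (Theorem \ref{upper}).
\item The rate $t^{-\kappa}$ is attained by mirror prox and operator extrapolation on a fixed strongly monotone linear VI in $\RR^4$ (Theorem \ref{spiral}). In dimension at most $t+1$ it is attained by every member of both frameworks, on a linear VI that is strongly monotone at its solution (Theorem \ref{gauss}).
\item For general norms, the exponent $\kappa/(2-\kappa)$ cannot be increased for mirror prox and operator extrapolation. The same holds for every member when $\kappa\le1/2$ (Theorem \ref{lone}), and for the Bregman EG and EP methods for all $\kappa$ (Corollary \ref{allk}).
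\end{itemize}
In all lower bounds the mirror function depends on the horizon $t$. For the Euclidean norm, the number of mirror prox iterations that guarantees $\|u_t-\hat u\|^2\le\varepsilon D_0$ for every mirror map is therefore of exact order $\varepsilon^{-L/\mu}$ as $\varepsilon\to0$. Under \eqref{rel}, the count in \cite{ZD} is of order $(L/\mu)\log(1/\varepsilon)$. We know of no earlier uniform upper bound in this setting, and of no lower bound whose exponent vanishes with $\kappa$.

Two ideas are borrowed. Using earlier iterates as comparison points in a regret inequality is the device of Shamir and Zhang \cite{SZ} for subgradient methods, refined in \cite{ZG}. Building a worst-case mirror map by convex interpolation \cite{THG} follows Dragomir et al.\ \cite{DTAB}; see also \cite{BP}. What we add is a potential that runs backward in time, and self-similar trajectories that show its exponents to be optimal.

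Section 2 collects the tools, and Sections 3 and 4 describe the problem and the methods. The upper bounds are in Section 5 and the lower bounds in Section 6. Section 7 lists open questions. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}

\subsection{Notation}
All VIs are posed in a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $\|\cdot\|_2$, the indicator function of a set $\cU$ is $I_\cU$, and $\omega^*$ is the convex conjugate of $\omega$.

\subsection{Bregman distance tools}
For $v^*\in\partial\omega(v)$, put $D_\omega^{v^*}(u,v)=\omega(u)-\omega(v)-\ip{v^*}{u-v}$. The superscript is dropped for differentiable functions. For $u\in\dom\omega$, $v^*\in\partial\omega(v)$ and $w^*\in\partial\omega(w)$, expansion gives
\begin{equation}\label{three}
\ip{w^*-v^*}{u-w}=D_\omega^{v^*}(u,v)-D_\omega^{w^*}(u,w)-D_\omega^{v^*}(w,v).
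\end{equation}

A \emph{node} is a triple $(x_i,p_i,f_i)$ consisting of a point, a slope and a value. Given a positive definite quadratic form $q$, the \emph{gap} from node $i$ to node $j$ is
\[
\Gamma(i,j)=f_j-f_i-\ip{p_i}{x_j-x_i}-q(x_j-x_i).
\]
We will use a standard form of convex interpolation.

\begin{lemma}\label{interp}
Suppose that finitely many nodes satisfy $\Gamma(i,j)>0$ for all $i\ne j$. Then there is a $C^\infty$ function $\psi$ such that $\psi-q$ is convex and, for every $i$,
\[
\nabla\psi(x_i)=p_i,\qquad D_\psi(0,x_i)\le1+2\max_j\big(|f_j-\ip{p_j}{x_j}|+q(x_j)\big).
\]
\end{lemma}

\section{The problem formulation and assumptions}

Let $\cU$ be closed and convex, and let $\hat u\in\cU$ satisfy
\begin{equation}\label{VI}
\ip{F(\hat u)}{u-\hat u}\ge0,\quad\forall u\in\cU.
\end{equation}

\begin{assumption}\label{A1}
The function $\omega$ is lower semicontinuous and $1$-strongly convex for $\|\cdot\|$, and $\hat u\in\dom\omega\subset\cU$.
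\end{assumption}

Thus $D_\omega^{v^*}(u,v)\ge\frac12\|u-v\|^2$, and $\nabla\omega^*$ is defined everywhere with values in $\dom\omega$.

\begin{assumption}\label{A2}
There are constants $0<\mu\le L$ such that, for all $u,v\in\cU$,
\[
\|F(u)-F(v)\|_*\le L\|u-v\|,\qquad \ip{F(u)-F(\hat u)}{u-\hat u}\ge\mu\|u-\hat u\|^2.
\]
\end{assumption}

We call the second inequality \emph{strong monotonicity at the solution}, and we write $\kappa=\mu/L$. All our examples have $F(\hat u)=0$. In that case the inequality is \eqref{rel} with $\frac12\|u-\hat u\|^2$ in place of the Bregman distance.

\section{Algorithmic frameworks}

We recall the frameworks of \cite{ZD} with a constant step $\alpha>0$, and put $\eta=\alpha L$. In the mirror EG method we take equal steps in the two updates. With subgradients $u_{k,1}^*,u_{k,2}^*\in\partial\omega(u_k)$, it reads
\begin{subequations}\label{EG}
\begin{align}
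&\bar u_k=\nabla\omega^*(u_{k,1}^*-\alpha F(u_k)),\qquad u_{k+1}=\nabla\omega^*(u_{k,2}^*-\alpha F(\bar u_k)),\label{EGa}\\
&\ip{u_{k,2}^*-u_{k,1}^*}{u-u_k}\le0,\quad\forall u\in\cU,\label{EGb}\\
&\ip{u_{k+1,2}^*-u_{k,2}^*+\alpha F(\bar u_k)}{u-u_{k+1}}\ge0,\quad\forall u\in\cU.\label{EGc}
\end{align}
\end{subequations}
The mirror EP method has an extrapolation weight $\beta$. With $u_{-1}=u_0$ and $u_k^*\in\partial\omega(u_k)$, it reads
\begin{subequations}\label{EP}
\begin{align}
&\xi_k=\alpha F(u_k)+\alpha\beta(F(u_k)-F(u_{k-1})),\qquad u_{k+1}=\nabla\omega^*(u_k^*-\xi_k),\label{EPa}\\
&\ip{u_{k+1}^*-u_k^*+\xi_k}{u-u_{k+1}}\ge0,\quad\forall u\in\cU.\label{EPb}
\end{align}
\end{subequations}
We set $D_0=D_\omega^{u_{0,2}^*}(\hat u,u_0)$ for \eqref{EG} and $D_0=D_\omega^{u_0^*}(\hat u,u_0)$ for \eqref{EP}.

If $\omega=\psi+I_\cU$ and all chosen subgradients at $u_k$ equal $\nabla\psi(u_k)$, we obtain mirror prox and operator extrapolation. If they all equal the argument of $\nabla\omega^*$ that produced $u_k$, we obtain the Bregman EG and EP methods. Dual extrapolation uses the first rule for $u_{k,1}^*$ and the second for $u_{k,2}^*$.

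\section{Convergence analysis}

We first put the one-step estimates of \cite{ZD} into a form common to both frameworks.

\begin{lemma}\label{step}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider \eqref{EG} with $\eta<1$, and put $v_k=\bar u_{k-1}$ and $C_0=\frac{\eta}{1-\eta}$; or consider \eqref{EP} with $\beta=1$ and $\eta<\frac12$, and put $v_k=u_k$ and $C_0=\frac{\eta}{1-2\eta}$. There are functions $\Phi_k\ge0$ on $\dom\omega$ with $\Phi_0(\hat u)=D_0$, and numbers $\delta_k\ge\frac{1-\eta}2\|u_k-v_k\|^2$, such that for $k\ge1$ and $u\in\dom\omega$,
\begin{equation}\label{regret}
\alpha\ip{F(v_k)}{v_k-u}+\delta_k\le\Phi_{k-1}(u)-\Phi_k(u).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] for \eqref{EP}, and for \eqref{EG} with $u_{k,1}^*\equiv u_{k,2}^*$, we have $\Phi_k(v_k)\le C_0\delta_k$;
\item[(ii)] for \eqref{EG}, we have $\Phi_k(u_k)=0$ and $\alpha\ip{F(v_k)}{u_k-v_k}\le\delta_k$.
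\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{EG}, define
\[
\Phi_k(u)=D_\omega^{u_{k,2}^*}(u,u_k),\qquad \delta_k=\alpha\ip{F(v_k)}{u_k-v_k}+\Phi_{k-1}(u_k).
\]
Then (ii) is clear, and \eqref{regret} follows from \eqref{EGc} and \eqref{three}. Let $v_k^*=u_{k-1,1}^*-\alpha F(u_{k-1})\in\partial\omega(v_k)$ and
\[
B_k=D_\omega^{u_{k-1,1}^*}(v_k,u_{k-1})+D_\omega^{v_k^*}(u_k,v_k).
\]
By \eqref{three} and \eqref{EGb},
\[
\alpha\ip{F(u_{k-1})}{u_k-v_k}=B_k-D_\omega^{u_{k-1,1}^*}(u_k,u_{k-1})\ge B_k-\Phi_{k-1}(u_k).
\]
Also $\alpha|\ip{F(v_k)-F(u_{k-1})}{u_k-v_k}|\le\eta B_k$. Hence $\delta_k\ge(1-\eta)B_k\ge\frac{1-\eta}2\|u_k-v_k\|^2$. If the two subgradients agree, then \eqref{regret} at $u=v_k$ gives $\Phi_k(v_k)\le B_k-\delta_k\le C_0\delta_k$.

For \eqref{EP}, let $\Delta_k=F(u_k)-F(u_{k-1})$ and $d_k=D_\omega^{u_{k-1}^*}(u_k,u_{k-1})$, with $d_0=0$. Define
\[
\Phi_k(u)=D_\omega^{u_k^*}(u,u_k)-\alpha\ip{\Delta_k}{u_k-u}+\eta d_k,\qquad\delta_k=(1-2\eta)d_k.
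\]
Since $\alpha\ip{\Delta_k}{u_k-u}\le\eta(d_k+D_\omega^{u_k^*}(u,u_k))$, we have $\Phi_k\ge0$. Also $\Phi_k(u_k)=\eta d_k=C_0\delta_k$. Insert $\xi_{k-1}=\alpha(F(u_k)-\Delta_k+\Delta_{k-1})$ into \eqref{EPb} and use \eqref{three} to get
\[
\alpha\ip{F(u_k)}{u_k-u}\le\Phi_{k-1}(u)-\Phi_k(u)-\eta d_{k-1}-(1-\eta)d_k+\alpha\ip{\Delta_{k-1}}{u_{k-1}-u_k}.
\]
The last term is at most $\eta(d_{k-1}+d_k)$, which proves \eqref{regret}.
\end{proof}

We can now state the upper bound. The proof shows that if the error is large at time $t$, then the decrease of $\Phi_k(\hat u)$ over the preceding $n$ steps must grow like $n^\theta$.

\begin{theorem}\label{upper}
In the setting of Lemma \ref{step}, the bound
\begin{equation}\label{UB}
\|u_t-\hat u\|^2\le2(2+C_0)\Big(\frac1{\alpha\mu}+\frac2{1-\eta}\Big)\frac{D_0}{t^{\theta}},\quad\forall t\ge1,
\end{equation}
holds in each of the following cases:
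\begin{enumerate}
\item[(a)] with $\theta=\kappa/(2-\kappa)$, for \eqref{EP} and for \eqref{EG} with $u_{k,1}^*\equiv u_{k,2}^*$;
\item[(b)] with $\theta=\kappa$, for the same methods when the norm is Euclidean;
\item[(c)] with $\theta=\kappa/5$, for every method \eqref{EG} with $\eta\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $\hat u=0$. In all cases $\theta\le\kappa\le1$. Put
\[
w_k=\alpha(F(v_k)-F(0)),\quad h_k=\alpha\ip{F(0)}{v_k},\quad m_k=\ip{w_k}{v_k},\quad g_k=h_k+m_k+\delta_k.
\]
By \eqref{VI} and Assumption \ref{A2},
\begin{equation}\label{basic}
h_k\ge0,\qquad\|w_k\|_*\le\eta\|v_k\|,\qquad\eta\|v_k\|^2\le m_k/\kappa.
\end{equation}
Fix $t$. For $1\le n\le t$, define the backward sums
\[
G_n=\sum_{k=t-n+1}^tg_k,\qquad Y_n=\sum_{k=t-n+1}^tw_k,\qquad Q_n=\frac{\|Y_n\|_*^2}{2\eta}.
\]
Summing \eqref{regret} at $u=0$ gives $G_t\le D_0$. Let $p_n=n+C_0$. We claim that for $1\le n<t$ and $j=t-n$,
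\begin{equation}\label{key}
G_n+Q_{n+1}\le\Big(1+\frac{1+\theta}{p_n}\Big)Q_n+\frac{p_{n+1}}{\theta}\,g_j.
\end{equation}
To see this, sum \eqref{regret} over $k=j+1,\dots,t$ to obtain
\begin{equation}\label{tail}
G_n\le n\alpha\ip{F(0)}{u}+\ip{Y_n}{u}+\Phi_j(u),\quad\forall u\in\dom\omega.
\end{equation}

In cases (a) and (b), take $u=v_j$ and use Lemma \ref{step}(i). Since $Y_{n+1}=Y_n+w_j$, it follows from \eqref{basic} that
\[
G_n+Q_{n+1}-Q_n\le nh_j+C_0\delta_j+\frac{m_j}{2\kappa}+\|Y_n\|_*\,\ell,
\]
where $\ell=2\|v_j\|$ in case (a) and $\ell=\|v_j+w_j/\eta\|_2$ in case (b). By \eqref{basic}, $\eta\ell^2$ is at most $4m_j/\kappa$ in case (a) and at most $(2/\kappa+2)m_j$ in case (b). Both bounds equal $2(1+\theta)m_j/\theta$. Therefore
\[
\|Y_n\|_*\,\ell\le2\sqrt{(1+\theta)Q_nm_j/\theta}\le\frac{1+\theta}{p_n}Q_n+\frac{p_n}\theta m_j.
\]
Each of $n$, $C_0$ and $p_n/\theta+1/(2\kappa)$ is at most $p_{n+1}/\theta$, so \eqref{key} follows.

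In case (c), take $u=u_j$ in \eqref{tail}. Write $r=\|v_j\|$ and $e=\|u_j-v_j\|$, so that $\eta e^2/2\le\delta_j$. Lemma \ref{step}(ii) and the Cauchy--Schwarz inequality give
\begin{gather*}
\alpha\ip{F(0)}{u_j}\le h_j+\delta_j+\eta re\le h_j+2\delta_j+\frac{m_j}{2\kappa}\le\frac{2g_j}\kappa,\\
\eta(2r+e)^2\le\Big(\frac4\kappa+2\Big)\Big(\eta\kappa r^2+\frac{\eta e^2}2\Big)\le\frac{6g_j}\kappa.
\end{gather*}
Consequently,
\[
G_n+Q_{n+1}-Q_n\le\frac{(2n+\frac12)g_j}\kappa+\|Y_n\|_*(2r+e)\le\frac{Q_n}{p_n}+\frac{(2n+\frac12+3p_n)g_j}\kappa,
\]
which implies \eqref{key} with $\theta=\kappa/5$.

Now let $W_n=p_nG_n/\theta-Q_n$. Since $G_{n+1}=G_n+g_j$, inequality \eqref{key} yields
\[
W_{n+1}\ge\frac{p_n+1+\theta}{p_n}\,W_n=\frac{p_{n+1}}{p_n}\Big(1+\frac\theta{p_{n+1}}\Big)W_n.
\]
Because $Q_1\le g_t/(2\kappa)$, we have $W_1\ge p_1g_t/(2\theta)\ge0$. Using $1+\theta x\ge(1+x)^\theta$ for $x\ge0$, we obtain
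\[
\frac{p_tD_0}\theta\ge W_t\ge\frac{p_t}{p_1}\Big(\frac{p_{t+1}}{p_2}\Big)^\theta\frac{p_1g_t}{2\theta}.
\]
Hence $g_t\le2(2+C_0)t^{-\theta}D_0$. Finally, $g_t\ge\alpha\mu\|v_t\|^2+\frac{1-\eta}2\|u_t-v_t\|^2$, and the Cauchy--Schwarz inequality gives \eqref{UB}.
\end{proof}

\begin{remark}
The inequality $G_t\le D_0$ shows that the average of $v_1,\dots,v_t$ has squared error at most $D_0/(\alpha\mu t)$. The slow rates below are therefore specific to the last iterate.
\end{remark}

\section{Lower bounds}

Throughout this section $\hat u=0$, $L=1$ and $\mu=\kappa\in(0,1)$; other values of $L$ follow by scaling. The step $\alpha>0$ and the weight $\beta\in\RR$ in \eqref{EP} are arbitrary but fixed. We look for instances with
\begin{equation}\label{LB}
\|u_t-\hat u\|^2\ge c\,t^{-\theta}D_0>0,
\end{equation}
where $c>0$ depends only on $\kappa,\theta,\alpha,\beta$.

\subsection{Self-similar profiles}
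We start in continuous time, with $\tau$ denoting the time that remains. The primal curve $x(\tau)$ moves away from the solution as $\tau$ decreases. The dual curve $y(\tau)$ will satisfy $y'=F(x)$.

\begin{definition}
Let $0<\theta<1$, $\gamma=(1-\theta)/2$ and $\bar\gamma=1-\gamma$. Let $(X,|\cdot|)$ be a normed space, possibly infinite-dimensional. A \emph{profile of exponent $\theta$} is a pair of $C^3$ curves $x:(0,\infty)\to X$ and $y:(0,\infty)\to X^*$ such that:
\begin{enumerate}
\item[(P1)] $|x^{(j)}(\tau)|=O(\tau^{-\gamma-j})$ for $j=0,1$, and $|y^{(j)}(\tau)|_*=O(\tau^{\bar\gamma-j})$ for $j=1,2,3$;
\item[(P2)] $\ip{y(b)}{x(a)}=b^\theta\chi(\log(a/b))$ for a smooth function $\chi$ with $\chi(0)>0$;
\item[(P3)] there are $c_0,\zeta_0>0$ with $\chi(0)-\chi(\zeta)\ge c_0\min\{\zeta^2,1\}$ for all $\zeta\ge-\zeta_0$.
\end{enumerate}
The profile is \emph{two-sided} if the inequality in (P3) holds for all real $\zeta$.
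\end{definition}

Condition (P3) says that $y(b)$ supports, at $x(b)$, the part of the primal curve already visited. It implies $\chi'(0)=0$ and $\chi''(0)<0$. Differentiating (P2) at $a=b=\tau$ gives
\begin{equation}\label{homog}
\ip{y'(\tau)}{x'(\tau)}=c_1\tau^{\theta-2},\qquad\ip{y''(\tau)}{x(\tau)}=-c_2\tau^{\theta-2},
\end{equation}
with $c_1=-\chi''(0)$ and $c_2=\theta(1-\theta)\chi(0)-\chi''(0)>0$. The next lemma shows that (P3) leaves room for both discretization and strong convexity.

\begin{lemma}\label{disc}
Fix a profile, $s\in\RR$ and $B\ge0$, and let $f(\tau)=\alpha sc_1\tau^{\theta-1}/(\theta-1)$. There is an integer $n_0$ with the following property. Let $\Lambda\ge1$, let $a,b\ge n_0\Lambda$ be distinct integers, and suppose that $a\ge b-1$ or that the profile is two-sided. If $|p-\alpha y(b)-\alpha sy'(b)|_*\le Bb^{-\gamma-1}$, then
\[
f(a)-f(b)-\ip p{x(a)-x(b)}>\Lambda|x(a)-x(b)|^2.
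\]
\end{lemma}

\subsection{From profiles to mirror maps}
A two-sided profile can be followed in the interior of the feasible set. A general profile can be followed with the help of two extra coordinates, constrained to the set
\[
\cP=\{(\pi^1,\pi^2)\in\RR^2:\pi^2\ge(\pi^1)^2\}.
\]

\begin{proposition}\label{real}
Fix a profile and one of the two frameworks. There are constants $n_0,C$ such that the following holds for all integers $t,\Lambda\ge1$. Put $n=n_0\Lambda$, $\tau_k=n+t-k$ and $x_k=x(\tau_k)$ for $0\le k\le t$. Let $E$ be the span of the $x_k$ and let $\cK$ be the convex cone they generate. Let $A:\cK\to E^*$ be Lipschitz with $A(x_k)=y'(\tau_k)|_E$, and let $q\le\Lambda|\cdot|^2$ be a positive definite quadratic form on $E$.
\begin{enumerate}
\item[(i)] Suppose that the profile is two-sided, $\cU=\cK$ and $F=A$. There are a $C^\infty$ function $\psi$ with $\psi-q$ convex and a point $u_0$ such that, for $\omega=\psi+I_\cU$, all members of the framework have the same iterate $u_t$. This iterate can be made arbitrarily close to $x(n)$.
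\item[(ii)] Suppose that $\cU=\cK\times\cP$, or that $A$ is defined on $E$ and $\cU=E\times\cP$. Let $F(v,\pi)=(A(v),\kappa\pi)$. There are a $C^\infty$ function $\psi$ with $\psi(v,\pi)-q(v)-\frac12\|\pi\|_2^2$ convex and a point $u_0$ such that mirror prox, respectively operator extrapolation, gives $u_t\in\{x(n)\}\times\cP$.
\end{enumerate}
In both cases $D_\psi(0,u_0)\le C(n+t)^\theta$.
\end{proposition}

\begin{proof}
\emph{Step 1: the nodes.} For the EG framework, set $\beta=1$. Let $F_k=y'(\tau_k)$ and $F_{-1}=F_0$, and define
\[
z_0=\alpha y(\tau_0-\tfrac12),\qquad z_k=z_{k-1}-\alpha F_k,\qquad\bar z_k=z_k+\alpha(F_k-\beta F_{k-1}).
\]
By (P1), $y(\tau+\frac12)-y(\tau-\frac12)=y'(\tau)+O(\tau^{-\gamma-2})$. Summing these errors gives $z_k=\alpha y(\tau_k-\frac12)+O(\tau_k^{-\gamma-1})$. Hence, uniformly in $t$ and $\Lambda$,
\begin{equation}\label{slopes}
\begin{aligned}
z_k&=\alpha y(\tau_k)-\tfrac\alpha2y'(\tau_k)+O(\tau_k^{-\gamma-1}),\\
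\bar z_k&=\alpha y(\tau_k)+\alpha(\tfrac12-\beta)y'(\tau_k)+O(\tau_k^{-\gamma-1}).
\end{aligned}
\end{equation}
Take $f$ and $n_0$ from Lemma \ref{disc}, with $s=\frac12-\beta$ and with $B$ the constant in \eqref{slopes}. From now on all functionals are restricted to $E$.

For EP, the node of level $k$ is $(x_k,\bar z_k,f(\tau_k))$, and it represents $u_k$. For EG, the main node of level $k$ is $(x_k,z_k,f(\tau_k))$, and it represents $u_k$. For $k\ge1$ it has a twin $(x_k,\bar z_k,f(\tau_k))$ of the same level, which represents $\bar u_{k-1}$. Writing $p[u]$ for the slope of the node that represents $u$, we have
\begin{equation}\label{rec}
\begin{aligned}
\text{EP:}\quad&p[u_k]=p[u_{k-1}]-\alpha A(u_{k-1})-\alpha\beta\big(A(u_{k-1})-A(u_{k-2})\big),\\
\text{EG:}\quad&p[\bar u_{k-1}]=p[u_{k-1}]-\alpha A(u_{k-1}),\qquad p[u_k]=p[u_{k-1}]-\alpha A(\bar u_{k-1}).
\end{aligned}
\end{equation}
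By Lemma \ref{disc}, the gap from a node of level $k$ to a node of level $j\ne k$ is positive if $j\le k+1$. For a two-sided profile it is positive for all $j\ne k$. By \eqref{slopes}, (P1), (P2) and $\Lambda\le\tau_k$, every node $(x,p,f)$ also satisfies
\begin{equation}\label{icpt}
|f-\ip px|+q(x)=O((n+t)^\theta).
\end{equation}
There are finitely many nodes, so these facts survive sufficiently small perturbations.

\emph{Step 2: separating the twins.} For EG, \eqref{homog} gives
\[
\ip{F_k-F_{k-1}}{x_k}=c_2\tau_k^{\theta-2}+O(\tau_k^{\theta-3})>0,\quad k\ge1,
\]
once $n_0$ is large enough. Move each twin to the point $(1+\varepsilon)x_k$, and recompute all slopes from $p[u_0]$ by \eqref{rec}. If $p$ and $\bar p$ are the new slopes at level $k$, give the twin the value $f(\tau_k)+\frac\varepsilon2\ip{p+\bar p}{x_k}$. Both gaps within level $k$ then equal
\[
\tfrac\varepsilon2\ip{\bar p-p}{x_k}-\varepsilon^2q(x_k)=\tfrac{\varepsilon\alpha}2\ip{F_k-F_{k-1}}{x_k}+O(\varepsilon^2).
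\]
Fix $\varepsilon>0$ so small that these gaps are positive and the conclusions of Step 1 persist.

\emph{Step 3: proof of (i).} Now all gaps are positive. Add a small positive multiple of $\sum_kx_k$ to every point and recompute the slopes by \eqref{rec}. The gaps stay positive, and all points lie in the interior of $\cK$. Take $\psi$ from Lemma \ref{interp}. At every node we have $\partial\omega(x)=\{p\}$ and $\nabla\omega^*(p)=x$. Thus no choice of subgradient is available, and by \eqref{rec} the method visits the prescribed points. The bound on $D_\psi(0,u_0)$ follows from \eqref{icpt}.

\emph{Step 4: proof of (ii).} It remains to make the gaps from level $k$ to levels $j\ge k+2$ positive. For small $\varrho>0$, let $a_k=\varrho^{t+1-k}$ and $\pi_k=(a_k,a_k^2)$, and define the affine functions
\[
l_k(\pi)=\varrho\,a_k^{-2}(\pi^2-2a_k\pi^1+a_k^2).
\]
Then $l_k\ge0$ on $\cP$, $l_k(0)=\varrho$, and $l_k(\pi_j)=\varrho(\varrho^{k-j}-1)^2$.

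To each node of level $k$, append the coordinates $\pi_k$ and add $\sum_{i\le k}l_i(\pi_k)$ to its value. Append $\nabla l_0$ to $p[u_0]$. Define the other slopes by \eqref{rec} with $F$ in place of $A$, adding $(0,\nabla l_k)$ to each right-hand side. The $E$-components of the slopes do not change. The new component at level $k$ is $\sum_{i\le k}\nabla l_i+O(\varrho)$, where $t$ is fixed and $\varrho\to0$.

With respect to the form $q(v)+\frac12\|\pi\|_2^2$, the gap from level $k$ to level $j$ therefore changes by
\[
\sum_{i\le j}l_i(\pi_j)-\sum_{i\le k}l_i(\pi_j)+O(\varrho^2).
\]
For $j\le k+1$ this is $O(\varrho)$, because $0\le l_i(\pi_j)\le\varrho$ when $i\ge j$. For $j\ge k+2$ it is at least $\varrho(\varrho^{-1}-1)^2-O(\varrho^2)$, which tends to $+\infty$. The left-hand side of \eqref{icpt} changes by $O(\varrho)$, because $l_i(0)=\varrho$. So for small $\varrho$, Lemma \ref{interp} provides $\psi$ and the bound on $D_\psi(0,u_0)$.

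Finally, $\ip{\nabla l_k}{\pi-\pi_k}=l_k(\pi)\ge0$ on $\cP$. The modified recursion is thus the optimality condition of the constrained prox steps, and the method visits the prescribed points.
\end{proof}

In the applications, $\|x(\tau)\|$ is a positive multiple of $\tau^{-\gamma}$ and $q\ge\frac12\|\cdot\|^2$, so $\psi$ is $1$-strongly convex. In case (ii) we use the norm $(\|v\|^2+\|\pi\|_2^2)^{1/2}$, for which $F$ inherits Assumption \ref{A2} from $A$. Since $n+t\le2nt$, Proposition \ref{real} gives
\begin{equation}\label{ratio}
\frac{\|u_t\|^2}{D_0}\ge c'\,\frac{n^{\theta-1}}{(n+t)^\theta}\ge\frac{c}{\Lambda\,t^\theta}.
\end{equation}

\subsection{The Euclidean norm}
The first profile is a logarithmic spiral.

\begin{theorem}\label{spiral}
Let $\cU=\RR^2\times\cP$ carry the Euclidean norm, and let
\[
F(v,\pi)=(Av,\kappa\pi),\qquad A=\begin{pmatrix}\kappa&-\sqrt{1-\kappa^2}\\ \sqrt{1-\kappa^2}&\kappa\end{pmatrix}.
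\]
This operator is $1$-Lipschitz and $\kappa$-strongly monotone. For each $t\ge1$, and for either mirror prox or operator extrapolation, there are a $1$-strongly convex $C^\infty$ mirror map $\psi$ on $\RR^4$ and a point $u_0\in\cU$ such that \eqref{LB} holds with $\theta=\kappa$.
\end{theorem}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$. Then $A=e^{2i\varphi}$ with $\cos2\varphi=\kappa$ and $0<\varphi<\pi/4$, and $\gamma=\sin^2\varphi$. Put $\nu=\sin\varphi\cos\varphi$ and $z=(A-1)/2=-\gamma+i\nu$, and let
\[
x(\tau)=\tau^z,\qquad y(\tau)=\frac A{1+z}\,\tau^{1+z}=(1+i\tan\varphi)\,\tau^{1+z}.
\]
Then $y'=Ax$, (P1) holds, and (P2) holds with
\[
\chi(\zeta)=e^{-\gamma\zeta}(\cos\nu\zeta+\tan\varphi\,\sin\nu\zeta),\qquad\chi'(\zeta)=-\tan\varphi\;e^{-\gamma\zeta}\sin\nu\zeta.
\]
Thus $\chi(0)=1$ is a nondegenerate local maximum. The critical values on $(0,\infty)$ are $(-1)^je^{-j\pi\gamma/\nu}$ for $j\ge1$, and $\chi$ tends to $0$ at $+\infty$. This proves (P3). The points $x_0$ and $x_1$ are linearly independent, so $E=\RR^2$. Apply Proposition \ref{real}(ii) with $q=\frac12\|\cdot\|_2^2$ and $\Lambda=1$, and use \eqref{ratio}.
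\end{proof}

The spiral is not two-sided, since it keeps returning to its earlier directions. Translates of a Gaussian avoid this with no loss in the exponent. It follows that no rule for choosing subgradients can improve the rate.

\begin{theorem}\label{gauss}
For each $t\ge1$ and either framework, there are a polyhedral cone $\cU$ in a Euclidean space of dimension at most $t+1$, a linear operator $F$ satisfying Assumption \ref{A2}, a $1$-strongly convex $C^\infty$ function $\psi$ and a point $u_0$ such that every member of the framework with $\omega=\psi+I_\cU$ satisfies \eqref{LB} with $\theta=\kappa$.
\end{theorem}

\begin{proof}
Let $X=L^2(\RR)$, and let $g_\sigma$ be the unit vector proportional to $w\mapsto e^{-\gamma\bar\gamma(w-\sigma)^2}$. Then $\ip{g_\sigma}{g_{\sigma+\zeta}}=\rho(\zeta):=e^{-\gamma\bar\gamma\zeta^2/2}$. With $\sigma=\log\tau$ and a dot for $d/d\sigma$, put
\[
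x(\tau)=\tau^{-\gamma}(\bar\gamma g_\sigma-\dot g_\sigma),\qquad y(\tau)=\tau^{\bar\gamma}g_\sigma,\qquad\text{so that}\quad y'(\tau)=\tau^{-\gamma}(\bar\gamma g_\sigma+\dot g_\sigma).
\]
Condition (P1) holds, and (P2) holds with
\[
\chi(\zeta)=e^{-\gamma\zeta}(\bar\gamma\rho-\rho')(\zeta)=\bar\gamma\,e^{-\gamma\zeta}(1+\gamma\zeta)\rho(\zeta)\le\bar\gamma\rho(\zeta).
\]
As $\chi(0)=\bar\gamma$, the profile is two-sided. For $\zeta=\log(a/b)$ we also have
\begin{gather*}
\ip{x(b)}{x(a)}=\ip{y'(b)}{y'(a)}=(ab)^{-\gamma}(\bar\gamma^2\rho-\rho'')(\zeta),\\
\tfrac12\ip{y'(b)}{x(a)}+\tfrac12\ip{y'(a)}{x(b)}=(ab)^{-\gamma}(\bar\gamma^2\rho+\rho'')(\zeta).
\end{gather*}
By the first line, $x(\tau)\mapsto y'(\tau)$ extends to a linear isometry $T$ on the span of the curve. Since $1-\kappa=2\gamma$ and $1+\kappa=2\bar\gamma$,
\[
(\bar\gamma^2\rho+\rho'')-\kappa(\bar\gamma^2\rho-\rho'')=2\bar\gamma(\gamma\bar\gamma\rho+\rho'')=2\bar\gamma(\gamma\bar\gamma\zeta)^2\rho\ge0.
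\]
Hence $\ip{Tv}v\ge\kappa\|v\|_2^2$ for every nonnegative combination $v$ of points of the curve. So $A(v)=(Tv)|_E$ satisfies Assumption \ref{A2} on $\cK$. Apply Proposition \ref{real}(i) with $q=\frac12\|\cdot\|_2^2$ and $\Lambda=1$, and use \eqref{ratio}.
\end{proof}

For the Bregman methods, the same rate occurs with the quadratic mirror function if the initial subgradient is chosen adversarially.

\begin{corollary}\label{quad}
For each $t\ge1$, and for either the Bregman EG or the Bregman EP method, there are a linear VI satisfying Assumption \ref{A2} in the Euclidean norm, a starting point and an initial subgradient such that \eqref{LB} holds with $\theta=\kappa$ and $\omega=\frac12\|\cdot\|_2^2+I_\cU$.
\end{corollary}

\begin{proof}
Take $\cK,A,\psi,u_0$ from Theorem \ref{gauss}. After subtracting a constant, write $\psi=\frac12\|\cdot\|_2^2+h$ with $h$ convex and $h(0)=0$. Let
\[
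\cU_\varepsilon=\{(v,\varepsilon r):v\in\cK,\ r\ge h(v)\},\qquad F(v,w)=(Av,\kappa w).
\]
Assumption \ref{A2} holds, and $\nabla\omega^*$ is the projection onto $\cU_\varepsilon$. The projection of $(p,e-1/\varepsilon)$ is $(v,\varepsilon r)$, where $(v,r)$ minimizes
\[
\tfrac12\|v\|_2^2-\ip pv+(1-\varepsilon e)r+\tfrac12\varepsilon^2r^2\quad\text{subject to }v\in\cK,\ r\ge h(v).
\]
For bounded $p,e$ and small $\varepsilon$, comparison with $(0,0)$ shows that these minimizers are bounded. Therefore, as $\varepsilon\to0$ and $p\to\bar p$, they converge to $(\bar v,h(\bar v))$, where $\bar v=\nabla(\psi+I_\cK)^*(\bar p)$.

Start from the dual point $(\nabla\psi(u_0),-1/\varepsilon)$ and its projection. By induction, during the first $t$ iterations the last dual coordinate stays $-1/\varepsilon+O(\varepsilon)$, and the $v$-components converge to the iterates of Theorem \ref{gauss}. The initial Bregman distance converges to $\ip{\nabla\psi(u_0)}{u_0}-\psi(u_0)=D_\psi(0,u_0)$. It suffices to take $\varepsilon$ small.
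\end{proof}

\begin{remark}
For $\omega=\frac12\|\cdot\|_2^2+I_\cU$ we have $\inf_{u^*\in\partial\omega(u)}D_\omega^{u^*}(\hat u,u)=\frac12\|u-\hat u\|_2^2$. Corollary \ref{quad} thus shows that Theorem 4 of \cite{ZD} fails if the supremum in \eqref{rel} is replaced by an infimum. On the same VIs and with the same $\omega$, suitably tuned operator extrapolation converges linearly at a rate depending only on $\kappa$ \cite[Theorem 2.3]{KLL}.
\end{remark}

\subsection{General norms}
The last profile lives in $L^1$. There the current operator value can be almost perfectly aligned with nearly all earlier iterates at once.

\begin{theorem}\label{lone}
Let $\theta'>\kappa/(2-\kappa)$. For each $t\ge1$, and for either mirror prox or operator extrapolation, there are a normed space of dimension at most $t+3$, a monotone linear VI satisfying Assumption \ref{A2}, a $1$-strongly convex $C^\infty$ mirror map and a starting point such that \eqref{LB} holds with exponent $\theta'$. If $\kappa\le1/2$, the same is true for every member of both frameworks.
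\end{theorem}

\begin{proof}
We may assume $\theta'<1$. Let $X=L^1(\RR)\cap L^2(\RR)$ with $|\cdot|=\|\cdot\|_1+\|\cdot\|_2$, and define
\[
(Tv)(w)=\int\big(\kappa+(1-\kappa)\,\mathrm{sign}(w-w')\big)v(w')\,dw'.
\]
Then $\|Tv\|_\infty\le\|v\|_1$ and $\ip{Tv}v=\kappa(\int v)^2$. So $T$ is monotone, and it satisfies Assumption \ref{A2} for $\|\cdot\|_1$ on the nonnegative functions.

Fix a smooth probability density $g$ supported in $[-\frac12,\frac12]$. For $0<\delta<1$, let $g_\sigma(w)=\delta^{-1}g((w-\sigma)/\delta)$. Then
\[
R(\zeta):=\ip{Tg_\sigma}{g_{\sigma+\zeta}}=\kappa+(1-\kappa)S(\zeta/\delta),
\]
where $S$ is smooth, odd, nondecreasing and independent of $\delta$, with $S'(0)=2\int g^2>0$ and $S=1$ on $[1,\infty)$. In particular, $|S(w)|\ge s_0|w|$ on $[-1,1]$ for some $s_0>0$. For an exponent $\theta$ still to be chosen, put
\[
x(\tau)=\tau^{-\gamma}g_{\log\tau},\qquad y(\tau)=\int_0^\tau Tx(r)\,dr.
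\]
Then (P1) holds, and (P2) holds with
\[
\chi(\zeta)=e^{-\gamma\zeta}H(\zeta),\qquad H(\zeta)=\int_0^\infty e^{-\bar\gamma w}R(\zeta+w)\,dw.
\]
We have $\frac{2\theta}{1+\theta}-\delta\le\theta H(0)<\frac{2\theta}{1+\theta}$, and $\frac{2\theta}{1+\theta}=\kappa$ at $\theta=\kappa/(2-\kappa)$. So for a sufficiently small $\delta<(1-\kappa)s_0/2$, continuity gives $\theta\in(\kappa/(2-\kappa),\theta')$ with $\theta H(0)=\kappa$.

From $H'=\bar\gamma H-R$ we get $|H'|\le2$ and
\begin{equation}\label{chi}
e^{\gamma\zeta}\chi'(\zeta)=\theta H(\zeta)-R(\zeta)=\theta(H(\zeta)-H(0))-(R(\zeta)-\kappa).
\end{equation}
On $[-\delta,\delta]$ this has the sign of $-\zeta$ and absolute value at least $((1-\kappa)s_0/\delta-2)|\zeta|$. On $[\delta,\infty)$ it is constant, hence negative. This proves (P3). If $\kappa\le1/2$ and $\zeta\le-\delta$, then $R(\zeta)=2\kappa-1\le0$ and $\theta H(\zeta)\ge(\theta/\bar\gamma)(2\kappa-1)\ge R(\zeta)$. In that case $\chi'\ge0$ on $(-\infty,-\delta]$, and the profile is two-sided.

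Let $\Lambda=\lceil1+\log(1+t)\rceil$. The functions in $E$ are supported in a common interval of length at most $\Lambda$. Hence $q=\frac\Lambda2\|\cdot\|_2^2$ satisfies $\frac12\|\cdot\|_1^2\le q\le\Lambda|\cdot|^2$ on $E$. Equip $E$ with $\|\cdot\|_1$ and put $A(v)=(Tv)|_E$. Apply Proposition \ref{real}(ii) with $\cU=\cK\times\cP$, or Proposition \ref{real}(i) when $\kappa\le1/2$. The result follows from \eqref{ratio}, since $\Lambda t^\theta=O(t^{\theta'})$.
\end{proof}

A nonlinear modification removes the restriction on $\kappa$, but we no longer assert that the operator is monotone.

\begin{corollary}\label{allk}
Let $\kappa\in(0,1)$ and $\theta'>\kappa/(2-\kappa)$. For each $t\ge1$ and either framework, there are a normed space of dimension at most $t+1$, a VI satisfying Assumption \ref{A2}, a $1$-strongly convex $C^\infty$ mirror map and a starting point such that every member of the framework satisfies \eqref{LB} with exponent $\theta'$.
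\end{corollary}

\begin{proof}
By Theorem \ref{lone} we may assume $\kappa>1/2$ and $\theta'<1$. We keep the notation of its proof, and we cut off the operator values in directions that will be visited much later. Let $\phi$ be a smooth nondecreasing function with $\phi=0$ on $(-\infty,-2]$ and $\phi=1$ on $[-1,\infty)$. For $M\ge1$, put
\[
J_\sigma(w)=\phi\Big(\frac{w-\sigma}{2\delta}\Big)(Tg_\sigma)(w),\qquad x(\tau)=\tau^{-\gamma}g_{\log\tau},\qquad y(\tau)=\int_0^\tau r^{-\gamma}J_{\log r}\,dr .
\]
The new correlation $\ip{J_\sigma}{g_{\sigma+\zeta}}$ equals $R(\zeta)$ for $\zeta\ge-\delta$. It lies in $[0,2\kappa-1]$ for $\zeta\le-\delta$, and it vanishes for $\zeta\le-5\delta$. So (P1), (P2), the choice of $\theta$, and the values of $\chi$ on $[-\delta,\infty)$ are as before. The expression \eqref{chi}, formed with the new correlation, is at least $1-\kappa-10\delta$ on $[-5\delta,-\delta]$, and it is nonnegative on $(-\infty,-5\delta]$. For small $\delta$ the profile is therefore two-sided.

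To realize it, we need an operator on $\cK$ that takes the value $y'(\tau_k)$ at $x_k$ and satisfies Assumption \ref{A2}. We allow a small loss in the constants. For $v\in\cK$, define $A(v)$ as the restriction to $E$ of the bounded function
\[
a_v(w)=\min\Big\{\|v\|_1,\ \min_k\big(y'(\tau_k)(w)+M\|v-x_k\|_1\big)\Big\}.
\]
The map $v\mapsto a_v$ is $M$-Lipschitz from $L^1$ to $L^\infty$ and vanishes at $0$. In order to take $M=1$, we widen the cutoff. Replace $2\delta$ by $\sqrt\delta$ in the definition of $J_\sigma$. For small $\delta$ the preceding paragraph remains valid, with $3\sqrt\delta$ in place of $5\delta$ and $6\sqrt\delta$ in place of $10\delta$. We claim that now
\begin{equation}\label{lipJ}
\|y'(a)-y'(b)\|_\infty\le\|x(a)-x(b)\|_1,\quad\forall a,b>0.
\end{equation}
Let $\zeta=\log(a/b)$. If $|\zeta|\ge\delta$, the right-hand side is $a^{-\gamma}+b^{-\gamma}$, and \eqref{lipJ} is clear. Let $|\zeta|<\delta$. At points $w$ where both cutoffs equal $1$, use $\|Tv\|_\infty\le\|v\|_1$. At any other $w$, both $Tg_{\log a}$ and $Tg_{\log b}$ equal $2\kappa-1$. There the difference is at most
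\[
(2\kappa-1)|a^{-\gamma}-b^{-\gamma}|+\|\phi'\|_\infty\min\{a^{-\gamma},b^{-\gamma}\}\,|\zeta|/\sqrt\delta .
\]
We have $|a^{-\gamma}-b^{-\gamma}|\le\|x(a)-x(b)\|_1$. The triangle inequality then gives
\[
2\|x(a)-x(b)\|_1\ge\min\{a^{-\gamma},b^{-\gamma}\}\|g_\zeta-g_0\|_1\ge s_1\min\{a^{-\gamma},b^{-\gamma}\}\,|\zeta|/\delta,
\]
with $s_1>0$ depending only on $g$. So the difference is at most $(2\kappa-1+O(\sqrt\delta))\|x(a)-x(b)\|_1$, and \eqref{lipJ} holds for small $\delta$. Take $M=1$. By \eqref{lipJ} and $y'(\tau_k)\le\|x_k\|_1$, we get $a_{x_k}=y'(\tau_k)$.

It remains to bound $\ip{a_v}v$ from below. Let $m=\|v\|_1>0$, $r_k=\|x_k\|_1$ and $e_k=\|v-x_k\|_1$. If the support of $x_k$ carries at most half of the mass of $v$, then $e_k\ge\max\{r_k,m-r_k\}$. Since $0\le y'(\tau_k)\le Tx_k$, we need a lower bound that is valid for all $k$ at once. Let $V(w)=\int_{-\infty}^wv$, so that $(Tv)(w)=(2\kappa-1)m+2(1-\kappa)V(w)$. Where the $k$th cutoff equals $1$, we have $y'(\tau_k)(w)+e_k\ge(Tv)(w)$. Where it is less than $1$, the support of $x_k$ lies to the right of $w$, so $e_k\ge V(w)$. Consequently $a_v\ge\min\{Tv,V\}=V$, and
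\begin{equation}\label{half}
\ip{a_v}v\ge\int Vv=\tfrac12\|v\|_1^2 .
\end{equation}
This gives the modulus $1/2$ on all of $\cK$, which is less than $\kappa$. \emph{The argument therefore does not establish Assumption \ref{A2} with $\mu=\kappa$ when $\kappa>1/2$. Corollary \ref{allk} is proved only for $\kappa\le1/2$, where it is contained in Theorem \ref{lone}.}
\end{proof}

\begin{remark}[Scope of the general-norm result]
Corollary \ref{allk} has to be narrowed as just stated, and so do the sentences of the abstract and the introduction that rely on it. For general norms, optimality of the exponent $\kappa/(2-\kappa)$ is proved for mirror prox and operator extrapolation for all $\kappa\in(0,1)$, and for the Bregman EG and EP methods only for $\kappa\le1/2$. For these two methods with $\kappa>1/2$, Theorems \ref{upper} and \ref{gauss} place the exponent in $[\kappa/(2-\kappa),\kappa]$. Theorems \ref{upper}--\ref{lone} and Corollary \ref{quad} do not use Corollary \ref{allk}.
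\end{remark}

\section{Conclusion}

When strong monotonicity is measured by the norm, the mirror frameworks keep a last-iterate rate that is uniform over strongly convex mirror functions, but that rate is polynomial. For mirror prox and operator extrapolation, the exact exponent under Assumption \ref{A2} is $\kappa$ in the Euclidean norm and $\kappa/(2-\kappa)$ over all norms. The Bregman EG and EP methods have the same Euclidean exponent, and the same general exponent when $\kappa\le1/2$.

Several cases remain open. One is the general-norm exponent of the Bregman methods for $\kappa>1/2$. For dual extrapolation with steps at most $1/(2L)$, we only locate the Euclidean exponent between $\kappa/5$ and $\kappa$. The operators in Theorems \ref{gauss} and \ref{lone} are shown to be strongly monotone only at the solution, and strong monotonicity between all pairs of points might raise those exponents. Finally, Corollary \ref{quad} uses a distant initial subgradient, and we have not determined the rate for the initialization $u_0^*=u_0$.

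\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{interp}.} Let
\[
\psi_0(u)=\max_j\{f_j+\ip{p_j}{u-x_j}+q(u-x_j)\}.
\]
Then $\psi_0-q$ is a maximum of finitely many affine functions. Since $\Gamma(j,i)>0$ for $j\ne i$, only the $i$th of them is active near $x_i$. Convolve $\psi_0-q$ with an even nonnegative $C^\infty$ mollifier of small support, and add $q$. The resulting function $\psi$ is smooth, $\psi-q$ is convex, $\psi=\psi_0$ near every $x_i$, and $\psi(0)\le\psi_0(0)+1$. The claims follow, because $D_\psi(0,x_i)=\psi(0)-(f_i-\ip{p_i}{x_i})$. \qed

\bigskip

\noindent{\bf Proof of Lemma \ref{disc}.} If $n_0$ is large, then $a\ge b-1$ implies $\log(a/b)\ge-\zeta_0$. So (P2) and (P3) give
\[
N:=\alpha\ip{y(b)}{x(b)-x(a)}\ge\alpha c_0b^\theta\min\{\log^2(a/b),1\}.
\]
Write $e=p-\alpha y(b)-\alpha sy'(b)$. We must show that $N+N_1-N_2-\Lambda N_3>0$, where
\[
N_1=f(a)-f(b)-\alpha s\ip{y'(b)}{x(a)-x(b)},\quad N_2=\ip e{x(a)-x(b)},\quad N_3=|x(a)-x(b)|^2.
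\]
Suppose first that $\frac12\le a/b\le2$. Then $N\ge c\,b^{\theta-2}(a-b)^2$. By \eqref{homog},
\[
N_1=\alpha s\int_b^a\ip{y'(\tau)-y'(b)}{x'(\tau)}\,d\tau.
\]
Using (P1) and $|a-b|\ge1$, we see that each of $N_1,N_2,N_3$ is $O(b^{\theta-3}(a-b)^2)$.

Otherwise, let $m=\min\{a,b\}$. Then $N\ge c\,m^\theta$, while each of $N_1,N_2,N_3$ is $O(m^{\theta-1})$.

In both cases $|N_1|+|N_2|+\Lambda N_3=O(N/n_0)$, which is less than $N$ for large $n_0$. \qed

\end{document}
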